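# No Impartial Policy Iteration Is Polynomial for Deterministic Markov Decision Processes: Tight Bounds for Random-Edge

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case complexity of the Random-Edge simplex rule on deterministic Markov decision processes (MDPs). With $N$ states and polynomially many actions, it is $\exp(\Theta(\sqrt{N\log N}))$ expected iterations, for both discounted and average rewards. We also prove lower bounds for whole classes of policy iteration algorithms, with two actions per state. Every rule that gives all improvable states the same chance to switch needs $\exp(\Omega(\sqrt N))$ iterations, so Random-Edge is nearly optimal among such rules. Every rule that makes an improvable state wait only a bounded number of iterations needs $\exp(\Omega(N))$ iterations, even if it knows an optimal policy. The slow convergence that Zhong and Ye found for Howard's rule therefore does not depend on simultaneous updates. Randomization reduces it from exponential to subexponential, but no impartial rule removes it.

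**Keywords.** deterministic Markov decision processes; policy iteration; simplex method; Random-Edge.

## 1 Introduction

Policy iteration solves a Markov decision process by repeatedly evaluating a policy and moving some states to better actions (Howard, 1960; Puterman, 1994). Its variants differ in which states move. Howard's rule moves every state that can improve. Dantzig's rule makes only the switch with the largest improvement. The rule of Mansour and Singh (1999) moves a random subset of the improvable states, and Random-Edge makes one improving switch chosen uniformly at random. On discounted MDPs, the single-switch variants are pivoting rules for the simplex method.

Howard's and Dantzig's rules are both strongly polynomial when the discount is fixed (Ye, 2011). On deterministic MDPs, Dantzig's rule remains so for every discount (Post and Ye, 2015). Zhong and Ye (2026) showed that Howard's rule is exponential on this class, and they interpret the gap as a price of algorithmic anarchy. The freezing rule of Madani (2002) and the gating rule of Qiao et al. (2026) achieve polynomial bounds with multiple switches by holding selected states back.

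The proofs of Zhong and Ye follow an exact synchronous sequence of updates. They leave open whether uncoordinated improvement is slow in itself, or only when all states move together. The basic test is to let each state act on its own Poisson clock. With two actions per state, this process is Random-Edge.

Earlier lower bounds do not answer the question. Friedmann, Hansen and Zwick (2011) proved an $\exp(\Omega(N^{1/4}))$ bound for Random-Edge; see also Friedmann (2011) for the Mansour–Singh rule. Their MDPs have stochastic transitions, as do those of Fearnley (2010) for Howard's rule and of Avis and Friedmann (2017) for Cunningham's rule. The bounds of Matoušek and Szabó (2006) and Hansen and Zwick (2016) concern abstract cube orientations, where the known upper bounds are exponential (Hansen, Paterson and Zwick, 2014). Random-Facet is slow even for shortest paths (Friedmann, Hansen and Zwick, 2014), but Random-Edge is polynomial there. To our knowledge, neither a superpolynomial lower bound nor a subexponential upper bound was known for Random-Edge on deterministic MDPs.

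**Our contributions.** Let $N$ and $M$ count the states and the state–action pairs. All four results hold for both discounted and average rewards.

- **Impartial rules.** A rule is *impartial* if, in each iteration, all improvable states have the same probability of switching. On one family with at most two actions per state, every impartial rule needs $\exp(\Omega(\sqrt N))$ iterations (Theorem 1).
- **Fair rules.** If no improvable state is passed over $B$ times in a row, then $\exp(\Omega(N/B^4))$ iterations can be necessary, however the switches are chosen (Theorem 2). The case $B=1$ recovers the two exponential bounds of Zhong and Ye, with two actions instead of four for average rewards. The round-robin rule of Cunningham (1979) is also exponential.
- **A subexponential upper bound.** Random-Edge takes $M^{O(1)}\exp(O(\sqrt{N\log M}))$ expected iterations on every deterministic MDP, even with action-dependent discounts (Theorem 4). On this class it thus has a guarantee of the same form as Random-Facet (Kalai, 1992; Matoušek, Sharir and Welzl, 1996).
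- **A matching lower bound.** With $N^{1+\varepsilon}$ actions, Random-Edge can need $\exp(\Omega(\sqrt{N\log N}))$ iterations (Theorem 3).

**Table 1.** Worst-case iteration counts on deterministic MDPs.

| Rule | Actions | Bound |
|---|---|---|
| Dantzig | any | polynomial (Post and Ye; Zhong and Ye) |
| Every $B$-fair rule | two per state | $\exp(\Omega(N/B^4))$ (Theorem 2) |
| Every impartial rule | two per state | $\exp(\Omega(\sqrt N))$ (Theorem 1) |
| Random-Edge | two per state | $\exp(N^{1/2+o(1)})$ (Theorems 1 and 4) |
| Random-Edge | $M\le N^c$, fixed $c>1$ | $\exp(\Theta(\sqrt{N\log N}))$ (Theorems 3 and 4) |

Several ingredients have precedents. From the average-reward construction of Zhong and Ye we take two ideas: passing a counter between two groups of states, and grading exit rewards so that a path forms in parallel. Chains that open sequentially and reset in parallel appear in Friedmann, Hansen and Zwick (2011). The upper bound combines random hitting sets for long paths (Ullman and Yannakakis, 1991) with the elimination argument of Post and Ye.

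## 2 Lower bounds for deterministic MDPs

In a deterministic MDP, action $a$ at state $s$ earns $r(s,a)$ and leads to $s'=f(s,a)$. Under a policy $\pi$, every state follows a path into a cycle.

For a discount $\gamma\in(0,1)$, let $V^\pi$ be the discounted value, and put
$$\Phi^\pi(s)=V^\pi(s),\qquad Q^\pi(s,a)=r(s,a)+\gamma V^\pi(s').$$
For average rewards, the gain $J^\pi(s)$ is the mean reward of the cycle reached from $s$. The bias satisfies $V^\pi(s)=r(s,\pi(s))-J^\pi(s)+V^\pi(f(s,\pi(s)))$. It vanishes at the first state of each cycle, in a fixed order of the states. We put
$$\Phi^\pi(s)=\bigl(J^\pi(s),V^\pi(s)\bigr),\qquad Q^\pi(s,a)=\bigl(J^\pi(s'),\ r(s,a)-J^\pi(s')+V^\pi(s')\bigr),$$
and compare pairs lexicographically.

An action is *improving* if $Q^\pi(s,a)>\Phi^\pi(s)$, and its state is then *improvable*. An *iteration* switches a nonempty set of states to improving actions. It *creates* a cycle if that cycle belongs to the new policy but not to the old one. *Random-Edge* switches to one uniformly random improving action.

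With at most two actions per state, a rule only chooses which states switch. We consider three kinds of rules.

- *Impartial rules.* Given the history, all improvable states switch with the same probability. This probability may depend on the instance and the history, and the switches may be correlated. Howard's rule, the Mansour–Singh rule and Random-Edge are impartial.
- *$B$-fair rules.* A state that is improvable in $B$ consecutive iterations switches in at least one of them.
- *Round robin.* The states are examined in a fixed cyclic order, and each switches if it is improvable when examined.

**Theorem 1.** *For every large $N$, there are a deterministic MDP with at most $N$ states and at most two actions per state, and an initial policy, from which every impartial rule performs $\exp(\Omega(\sqrt N))$ iterations with probability $1-\exp(-\Omega(\sqrt N))$.*

**Theorem 2.** *There is $c>0$ with the following property. For all $B\ge1$ and $N\ge B^4/c$, there are a deterministic MDP with at most $N$ states and at most two actions per state, and an initial policy, from which every $B$-fair run has at least $\exp(cN/B^4)$ iterations. The bound for $B=1$ also holds for round robin in a suitable order.*

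**Theorem 3.** *Fix $\varepsilon>0$. For every large $N$, there are a deterministic MDP with at most $N$ states and at most $N^{1+\varepsilon}$ actions, and an initial policy, from which Random-Edge performs $\exp(\Omega(\sqrt{N\log N}))$ iterations with probability $1-o(1)$.*

Each theorem holds for average rewards and for a single discount of $O(N)$ bits. The rewards are integers of $O(N)$ bits. Theorem 3 uses parallel copies of actions. One construction underlies all three theorems.

### 2.1 Formal construction

**Networks and programs.** A *network* is an acyclic directed multigraph with one source, called the *root*, and one sink. Its vertices are *junctions* and its edges are *tracks*. Each track $e$ is *long* or *short*, has an integer weight $\omega(e)\ge0$, and has a nonempty set $\operatorname{Con}(e)$ of *conflicting* tracks. All paths from the root to a given junction must contain the same number of long tracks and the same number of short tracks.

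A *program* of length $T$ consists of root–sink paths $C_0,\dots,C_T$, sets of tracks $U_n\supseteq C_n$, and an integer $P\ge3$, with the following properties.

- **(P1)** $C_n$ has weight $n$, and no other track of $U_n$ leaves a junction of $C_n$.
- **(P2)** Let $n<T$. If $e\notin U_{n+1}$, then $\operatorname{Con}(e)\cap C_n\ne\emptyset$. If $e\in U_{n+1}$, then $\operatorname{Con}(e)\cap U_n=\emptyset$.
- **(P3)** Each short track of $C_n$ belongs to $U_j$ for all $j\ge0$ with $n-P<j\le n$.

Short tracks are needed only for Theorem 3.

**Rings.** We build a directed graph and call its vertices and edges *nodes* and *arcs*. Fix an integer $\ell\ge2$ and positive integers $k,m_1,m_2,m_3\le\ell$. A *chain* is a sequence of nodes, each with a *forward* arc to the next. Its first node is its *head*, and the forward arc of its last node leads to its *target*.

Take two copies of the network, called ring $0$ and ring $1$. In each, replace every track $e$ by a chain, with $\ell$ nodes if $e$ is long and $k$ nodes if it is short. The junction where $e$ begins has an *entry* arc to the head of this chain. The target is the junction $u_e$ where $e$ ends. The sink becomes the head of a further chain $b_1,\dots,b_\ell$, the *barrier*, whose target is the root.

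A *ring cycle* is a cycle formed by these entry and forward arcs. Ring cycles correspond to root–sink paths and have a common length $L$. We also write $C_n$ for the ring cycle along $C_n$ in ring $n\bmod2$. For a ring node $v$, let $\lambda(v)\in\{0,\dots,L-1\}$ be its distance from the root along these arcs.

**Timers.** A *timer of level $j$* is a chain of $m_j$ nodes. Its $i$-th node also has a *fallback* arc of cost $i$ to a node called its *home*. Each ring has the timers in Table 2.

**Table 2.** Timers of a ring.

| Timer | Level | Target | Home |
|---|---|---|---|
| cut timer | 1 | root of the other ring | own root |
| reset timer of a track $e$, with head $z_e$ | 2 | $o_e$ | $u_e$ |
| set timer of a long track $e$, with head $y_e$ | 3 | root of the other ring | $z_e$ |
| close timer | 3 | root of the other ring | own root |

Here $o_e$ is a new node with an arc to the head of each track of $\operatorname{Con}(e)$ in the *other* ring. Each ring also has a padding path $b_1'\to\dots\to b_\ell'$, followed by an arc to the head of its cut timer. Timer nodes, padding nodes and the nodes $o_e$ do not count as ring nodes.

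**Table 3.** The remaining arcs at ring nodes.

| Arc | From | To | Cost |
|---|---|---|---|
| bypass | junction $u\ne b_1$ | $b_1$ | $L-\lambda(u)$ |
| close | $b_j$ | head of the close timer | $7L-\lambda(b_j)$ |
| reset | node $v$ of a track $e$ | $z_e$ | $8L+\lambda(v)$ |
| set | node $v$ of a long track $e$ | $y_e$ | $10L-\lambda(v)$ |
| cut | $b_j$ | $b_j'$ | $11L$ |

The last four kinds of arc are *exits*, and each costs more than $6L$. All unspecified costs are zero.

**Rewards.** The entry arc of $e$ has *bonus* $\ell\,\omega(e)$, and the cut arc at $b_j$ has bonus $\ell-j$. All other bonuses are zero. Let $\nu$ be the number of nodes and $\beta$ the largest bonus. The reward of an arc is
$$\text{bonus}-3\nu\beta\cdot\text{cost}.$$
A ring cycle of weight $n$ has mean reward $\ell n/L\ge0$. The nodes outside the rings induce an acyclic graph. Every other cycle therefore uses a bypass or an exit, and has negative mean.

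**Initial policy.** In ring $j\in\{0,1\}$, the nodes of $C_j$ follow $C_j$, and the other junctions select their bypasses. Tracks in $U_j$ select forward arcs, and all other tracks select reset arcs. All timer nodes select fallbacks. The choices at the nodes $o_e$ are arbitrary.

**States and actions.** We turn the graph into an MDP in two ways.

- In the *binary realization*, every node has at most eight arcs and becomes a tree of at most seven states, each with at most two actions. Each arc corresponds to a path of exactly three actions from the top of the tree. The last action carries the reward and leads to the top of the next tree.
- In the *replicated realization*, the nodes are the states, and each arc becomes a prescribed number of identical actions.

In both cases, an MDP policy selects one arc at every node.

### 2.2 Binary encoding and policy values

The *counter network* has $d$ stages in series. Stage $i\in\{0,\dots,d-1\}$ consists of four parallel long tracks $(i,a,c)$, where $a,c\in\{0,1\}$, with weights $2^i(a+c)$. Let $\Gamma_0$ be the path with $a_i=c_i=0$ for all $i$. Obtain $\Gamma_{n+1}$ from $\Gamma_n$ by the classical carry-save increment
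$$a_i\leftarrow a_i+c_i\bmod2,\qquad c_0\leftarrow1,\qquad c_i\leftarrow a_{i-1}c_{i-1}\quad(i\ge1),$$
with all assignments made simultaneously. The weight changes by $1-2^da_{d-1}c_{d-1}$, which equals $1$ while the weight is below $2^d$. Hence $\Gamma_n$ has weight $n$ for $n\le2^d$.

Let $\operatorname{Con}(i,a,c)$ consist of:

- the tracks $(i,a',c')$ with $a'+c'\not\equiv a\pmod2$;
- the tracks $(i-1,a',c')$ with $a'c'\ne c$, if $i\ge1$;
- all tracks of stage $0$, if $i=c=0$.

Then
$$e\in\Gamma_{n+1}\iff\operatorname{Con}(e)\cap\Gamma_n=\emptyset.\tag{1}$$
Thus $C_n=U_n=\Gamma_n$ is a program of length $2^d$.

We now return to a general network. Of two arcs at a node, the *better* one is the one with the larger average-reward value of $Q$ in the graph. A policy is *regular* if its cycles are ring cycles of distinct weights.

Put $K=12L\nu$. If node $v$ reaches the ring cycle $C$ under $\pi$, define its *height*
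$$H^\pi(v)=K\omega(C)-(\text{cost of the path from $v$ to $C$}).$$
For an arc $a$ into $v'$, put $H^\pi(a)=H^\pi(v')-\operatorname{cost}(a)$.

**Lemma 1 (Heights).** *Let $\pi$ be regular.*

*(a) If two arcs at a node have different heights, the higher one is better.*

*(b) Let $\pi'$ replace some arcs of $\pi$ by arcs that are at least as good. Then every cycle of $\pi'$ is a ring cycle whose mean is at least the $\pi$-gain of its nodes, and $H^{\pi'}\ge H^\pi$.*

*Proof.* An arc and the path after it cost at most $11L\nu<K$. So if two arcs lead to different cycles, the heavier cycle wins both comparisons. Suppose they lead to the same cycle. The second coordinate of $Q$ is $-3\nu\beta$ times the total cost, plus at most $\nu$ terms in $[-\beta,\beta]$. A difference in cost therefore decides the comparison. This proves (a).

Along a cycle of $\pi'$, the gain $J^\pi$ never decreases, so it is constant. Summing the second coordinates shows that the mean of the cycle is at least this nonnegative constant. It is therefore a ring cycle, and $H^{\pi'}\ge H^\pi$ on it. By (a), $H^\pi(\pi'(v))\ge H^\pi(v)$ for every $v$. Induction backward from the cycles gives (b). ∎

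**The discount.** Let $r_{\max}$ be the largest absolute reward, and set $\gamma=1-2^{-N-4}/r_{\max}$. We check that every strict average-reward comparison under a regular policy also holds at this discount, using the estimate of Zhong and Ye (2026).

As the discount $x$ tends to one, the difference of two action values tends to $\pm\infty$ if the gains differ. Otherwise both actions reach the same cycle, and it tends to the difference of the second coordinates. The difference has the form $F(x)/(1-x^{L'})$, where $L'\in\{L,3L\}$ and $F$ is an integer polynomial of degree at most $N$ with coefficients bounded by $4r_{\max}$. In powers of $1-x$, the coefficients of $F$ are integers with absolute sum below $2^{N+3}r_{\max}$. The first nonzero term therefore fixes the sign throughout $[\gamma,1)$.

## 3 Proofs of the lower bounds

### 3.1 Counting under asynchronous updates

We place the iterations on a time axis starting at $0$. Intervals of a given length are half-open, of the form $(t,t']$.

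In the binary realization, each step *activates* a set of states, and exactly the improvable activated states switch. An arc is *served* in an interval if the three states on its tree path are activated there at increasing times, from bottom to top.

In the replicated realization, actions *ring* one at a time, and a ringing action is taken if it is improving. An arc is served when one of its copies rings.

**Lemma 2 (Service).** *Under either reward criterion, the following hold for all steps that start from regular policies.*

*(a) A node changes its arc only to one that is at least as good.*

*(b) If an arc $a$ at $v$ is served in $(t,t']$, then $H_{t'}(v)\ge H_t(a)$.*

*(c) If $a$ is also the unique best arc at $v$ throughout $[t,t')$, then $v$ selects $a$ at time $t'$.*

*Proof.* In the replicated realization, this follows from Lemma 1 and the choice of $\gamma$.

In a tree, associate with each state the arc to which it currently leads. A state compares the arcs associated with its two actions, since all tree paths have the same length. By induction from the bottom, a step changes the arc of a state only to one that is at least as good. This proves (a). By Lemma 1, it also shows that the height of each state's arc never decreases.

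After a state is activated, its arc is at least as high as both alternatives were. Applying this to the three activations proves (b). Under the hypothesis of (c), the three states turn toward $a$ in succession and cannot turn away. ∎

A *wave* in a chain is a sequence of switches to forward arcs, one at each node, made at strictly increasing times from the last node to the head. Fix integers $w_0=1$ and $w_j\ge10w_{j-1}$ for $j=1,2,3$. We impose three timing conditions on all intervals that begin by time $2Tw_3$.

- **(T1)** Every arc, except the forward arcs of timers and short tracks, is served in every interval of length $1$.
- **(T2)** In every interval of length $w_j$, the forward arcs of each level-$j$ timer are served one after another, from last to first. The same holds for each short track in every interval of length $P$.
- **(T3)** No level-$j$ timer has a wave within an interval of length $10w_{j-1}$. No track or barrier has a wave within an interval of length $10w_3$.

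**Lemma 3 (Counting).** *A run from the initial policy that satisfies (T1)–(T3) creates $C_2,\dots,C_T$ in this order. In particular, it has at least $T-1$ iterations.*

**Proof overview.** When $C_n$ appears in one ring, the timers of the other ring start to run. Their three levels separate three operations on that ring.

1. *Cut.* Every barrier node takes its cut arc. Going around the old cycle first is worse, because that cycle is lighter than $C_n$. The barrier then keeps the ring from closing for a long time.
2. *Reset.* Every track that conflicts with $C_n$ takes its reset arcs. Their costs increase along the track, so the track can reopen only through a wave.
3. *Close.* The costs of set, close and bypass arcs decrease along the ring. All missing arcs of $C_{n+1}$ but one therefore become attractive within a constant time. The last arc is improving because $C_{n+1}$ is heavier than $C_n$.

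Much better cycles may exist throughout this process. Each of them needs a wave through a reset track, and the ring is cut again before that wave can finish. Appendix A gives the full proof.

### 3.2 Proof of Theorem 1

Use the binary realization of the counter network, with
$$\kappa=4d,\qquad w_j=2500^j,\qquad m_j=250\kappa w_{j-1},\qquad\ell=250\kappa w_3.$$
Every node has at most five arcs, and there are $O(d^2)$ states.

Let $p_i\ge1/N$ be the common switching probability in iteration $i$. Activate the states that switch. Also activate each unimprovable state independently with probability $p_i$, which does not affect the run. After termination, continue with $p_i=1$.

Place step $i$ at time $(p_1+\dots+p_i)/\kappa$. This time is determined before the step is made. The probabilities of the steps in a fixed interval of length $x$ sum to a number in $[\kappa x-1,\kappa x+1]$.

Match a given list of states greedily against the activations in that interval, advancing at most one place per step. If $\xi$ is a Bernoulli variable of mean $p$, then $\mathbb E\,2^{-\xi}\le e^{-p/2}$ and $\mathbb E\,2^{\xi}\le e^{p}$. The first inequality gives a supermartingale, and hence
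$$\Pr[\text{a list of $m$ states is not activated in order}]\le2^me^{-(\kappa x-1)/2}.\tag{2}$$
A node can change its arc only if one of its states is activated, which has conditional probability at most $7p_i$. The second inequality gives
$$\Pr[\text{a chain of $m$ nodes has a wave}]\le2^{-m}e^{7(\kappa x+1)}.\tag{3}$$

Every interval of integer length $x$ contains an interval of length $x/2$ with endpoints in $\frac12\mathbb Z$, and is contained in one of length $2x$. It suffices to check these grid intervals.

- For (T1), apply (2) with $(m,x)=(3,1/2)$.
- For (T2), apply (2) with $(m,x)=(3m_j,w_j/2)$.
- For (T3), apply (3) with $(m,x)=(m_j,20w_{j-1})$ and $(\ell,20w_3)$.

Each bound is $O(e^{-d})$, and there are $O(d^22^d)$ events. So the timing conditions fail with probability $O(d^2(2/e)^d)$. Otherwise Lemma 3 gives $2^d-1$ iterations. Taking $d=\Theta(\sqrt N)$ proves the theorem. ∎

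### 3.3 Proof of Theorem 2

Use the same network and realization, with $w_j=m_j=(40B)^j$ and $\ell=(40B)^4$. There are $O(dB^4)$ states.

Regard a state as activated if it switches or is unimprovable, and activate all states after termination. Every state is then activated in every $B$ consecutive steps. Place step $i$ at time $i/(3B)$. Every arc is served in every unit interval, which gives (T1) and (T2). An interval of length $10w$ contains $30Bw<40Bw$ steps, which gives (T3). Lemma 3 applies with $d=\Theta(N/B^4)$.

For round robin, take $B=1$ and let each pass last time $1/3$. Order the states so that the trees of each chain are examined from the head to the last node. Conditions (T1) and (T2) hold as before. Successive switches of a wave occur in different passes, and an interval of length $10w$ meets at most $30w+1<40w$ passes. This gives (T3). ∎

### 3.4 Proof of Theorem 3

We want to protect each counter digit by tracks of only about $d/\log d$ nodes. To do so, we make their forward arcs much slower than all other arcs. Such tracks also open slowly when they are needed. We therefore prepare the next counter value in a separate branch while the rings exchange control $P$ times.

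**The network.** Take three copies of the counter network, indexed modulo $3$, and identify their sinks. Call them *branches*. Make their tracks short, and multiply their weights by $P$. Add a root and $3P$ long *selector* tracks $g_0,\dots,g_{3P-1}$, indexed modulo $3P$. Selector $g_j$ has weight $j\bmod P$ and leads from the root into branch $\lfloor j/P\rfloor$.

The set $\operatorname{Con}(g_j)$ consists of all selectors except $g_{j-1}$. The copy of a counter track $e$ in branch $i$ conflicts with:

- the other three tracks of its stage in branch $i$;
- the copies of the original set $\operatorname{Con}(e)$ in branch $i-1$;
- all selectors leading into branch $i+1$.

Regard $\Gamma_x$ as a path in branch $x\bmod3$. With $x=\lfloor n/P\rfloor$, put
$$C_n=\{g_n\}\cup\Gamma_x,\qquad U_{n+1}=\{g_{n+1}\}\cup\Gamma_x\cup\Gamma_{x+1}.$$
Also put $U_0=\{g_0\}\cup\Gamma_0\cup\Gamma_1$ and $T=P2^d$. Conditions (P1) and (P3) follow from these formulas.

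For (P2), consider first a track outside $U_{n+1}$. If it is a selector or lies in branch $x+2$, it conflicts with $g_n$. If it lies in branch $x$, it conflicts with the track of $\Gamma_x$ at its stage. If it lies in branch $x+1$, it conflicts with a track of $\Gamma_x$ by (1).

Conversely, $U_n\subseteq\{g_n\}\cup\Gamma_{x-1}\cup\Gamma_x\cup\Gamma_{x+1}$, where $\Gamma_{-1}=\emptyset$. These three paths lie in different branches, and $g_n$ leads into branch $x$. By (1) and the conflict rules, no track of $U_{n+1}$ conflicts with a member of this union.

**The parameters.** For large $k$, set
$$R=\lceil k^{\min(\varepsilon,1)/8}\rceil,\qquad d=\lfloor\tfrac12k\ln R\rfloor,\qquad\kappa=4(d+k),$$
$$P=R^4,\qquad w_j=R^j,\qquad m_j=k,\qquad\ell=40R^3\kappa.$$
Use the replicated realization. A forward arc of a level-$j$ timer has $R^{4-j}$ copies, a forward arc of a short track has one copy, and every other arc has $R^4$ copies.

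There are $O(dk+P\ell)=O(dk)$ nodes and $O(dk+P^2+dP)=O(dk)$ arcs. Choose the largest $k$ that gives at most $N$ nodes. Then $d=\Theta(\sqrt{N\log N})$, and there are $O(NR^4)\le N^{1+\varepsilon}$ actions.

**The timing conditions.** Give the actions independent Poisson clocks of rate $\kappa/R^4$. The resulting switches are distributed as a run of Random-Edge. We use the grid intervals of Section 3.2. Greedy progress along a chain is now a Poisson process.

- An arc violates (T1) with probability $e^{-\kappa/2}\le e^{-d}$.
- For (T2), the mean progress is $\kappa/2$. The failure probability is at most $2^ke^{-\kappa/4}\le e^{-d}$.
- For (T3) in a timer or short track, the mean progress is $20\kappa/R$. The failure probability is at most
$$\left(\frac{20e\kappa}{Rk}\right)^k=\left(\frac{O(\log R)}R\right)^k\le R^{-k/2}\le e^{-d}.$$
- For (T3) in a long track or barrier, the mean progress is $\ell/2$. The failure probability is at most $2^{-\ell}e^{\ell/2}\le e^{-d}$.

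There are $k^{O(1)}2^d$ events, so all conditions hold with probability $1-o(1)$. Lemma 3 gives at least $2^d$ iterations. ∎

## 4 Upper bounds for deterministic MDPs

In this section, each action $a$ may have its own discount $\gamma_a\in(0,1)$. We assume $M\ge2$.

**Theorem 4.** *Consider a deterministic MDP with discounted or average rewards. Suppose that, in each iteration and given any history, every improving action is the only switch with probability at least $q$. From any initial policy, the expected number of iterations is at most*
$$(M/q)^{O(1)}\exp\Bigl(O\bigl(\sqrt{N\log(M/q)}\bigr)\Bigr).$$
*Random-Edge satisfies the hypothesis with $q=1/M$.*

We sort the cycles into about $8^{N/h}$ types. Whenever a cycle appears, some sequence of at most $3h$ switches makes substantial progress toward exhausting its type. The theorem follows by balancing the number of types against the probability of this sequence.

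### 4.1 Improving sequences and cycle types

Below, "value" means $V$ for discounted rewards and $J$ for average rewards. The first lemma collects standard facts.

**Lemma 4 (Monotonicity).**

*(a) An iteration from $\pi$ to $\pi'$ gives $\Phi^{\pi'}\ge\Phi^\pi$, with strict inequality at the switched states. The value strictly increases at every state of a created cycle.*

*(b) If a policy $\sigma$ differs from $\pi$ at $j$ states, then at most $j$ single improving switches lead from $\pi$ to a policy whose values are at least those of $\sigma$.*

*Proof.* For discounted rewards, $V^\sigma(s)-V^\pi(s)$ is the discounted sum of $Q^\pi-V^\pi$ along the $\sigma$-path from $s$. Taking $\sigma=\pi'$ proves (a).

For average rewards, $J^\pi$ is nondecreasing, and hence constant, around a cycle of $\pi'$. If the cycle is new, summing the second coordinates shows that its mean exceeds this constant. Otherwise $\Phi$ is unchanged on it. Since $Q(s,a)$ is increasing in $\Phi(f(s,a))$, backward induction proves (a).

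The same summations show that if no action of $\sigma$ is improving, the current values are at least those of $\sigma$. For (b), switch to improving actions of $\sigma$ until none remains. Each switch removes one disagreement. ∎

**Lemma 5 (Hubs).** *For every integer $h\ge2$, there is a family $\mathcal Z$ of $N^{O(1)}8^{N/h}$ nonempty sets of states with the following property. Every cycle contains some $Z\in\mathcal Z$ that divides it into paths of at most $3h$ actions.*

*Proof.* The singletons handle cycles of length at most $3h$. On a longer cycle $C$, mark $\lfloor|C|/h\rfloor$ consecutive disjoint blocks of $h$ states. Any subset of $C$ that meets every block has the required property.

Include each state of the MDP in $Z$ independently with probability $1/h$. Then $Z\subseteq C$ with probability at least $4^{-N/h}$. Independently, it meets each block with probability at least $1/2$. It is therefore suitable for $C$ with probability at least $8^{-N/h}$.

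There are fewer than $(N+1)^N$ sequences of states to consider. By a union bound, $\lceil8^{N/h}N\ln(N+1)\rceil$ independent samples cover them all with positive probability. ∎

Assign one such set $Z$ to each cycle, and call its members *hubs*. For average rewards, the *type* of the cycle is $Z$. For discounted rewards, it is $(Z,\theta)$, where $\theta$ is the largest value of $1-\gamma_a$ on the cycle. There are at most $M|\mathcal Z|$ types.

### 4.2 Proof of Theorem 4

**Comparing cycles of one type.** Fix a type. A *segment* is a path between consecutive hubs on a cycle of this type. The set $E$ of segments has size at most $2M^{3h}$.

For a closed walk $W$ from a hub $z$, define $v_W(z)$ as follows. For average rewards, it is the mean reward of $W$. For discounted rewards, it is $\theta$ times the discounted reward of repeating $W$ forever.

Let $C$ be a cycle of the type, and let $V_C$ be the discounted value or bias on $C$. The *residual* of a segment $e$ from $z$ to $z'$ is
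$$\rho_C(e)=\begin{cases}r(e)+\gamma(e)V_C(z')-V_C(z)&\text{(discounted)},\\ r(e)-|e|\,v_C(z)+V_C(z')-V_C(z)&\text{(average)}.\end{cases}$$
Here $r(e)$ is the discounted or total reward of $e$, and $\gamma(e)$ is the product of its discounts. The segments of $C$ have residual zero, so $\Delta(C):=\max_{e\in E}\rho_C(e)\ge0$.

If $W$ starts at $z$ and consists of segments $e_1,\dots,e_m$, telescoping gives
$$v_W(z)-v_C(z)=\alpha_W\sum_{i=1}^m\beta_i\,\rho_C(e_i),\qquad\beta_1=1,\quad0<\beta_i\le1.\tag{4}$$
For average rewards, $\alpha_W=1/|W|$ and $\beta_i=1$. For discounted rewards, $\alpha_W=\theta/(1-\gamma(W))$ and $\beta_i=\gamma(e_1)\cdots\gamma(e_{i-1})$.

In both cases $\alpha_W\ge1/|W|$, and $\alpha_W\le1$ if $W$ is a cycle of the type. Hence every cycle $C'$ of the type satisfies
$$v_{C'}(z)\le v_C(z)+N\Delta(C)\qquad(z\in Z).\tag{5}$$

**A short improving sequence.** Suppose that $\pi$ contains $C$. Let the segment $e$, from $z$ to $z'$, attain $\Delta(C)$. Let $W$ follow $e$ and then return to $z$ along $C$. Since $|W|\le2N$, equation (4) gives $v_W(z)\ge v_C(z)+\Delta(C)/(2N)$.

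Restrict the MDP to the actions of $\pi$ and $e$. An optimal policy of the restricted MDP differs from $\pi$ at no more than $3h$ states. From $z$, it does at least as well as repeating $W$. By Lemma 4, there is a sequence of at most $3h$ improving switches after which every cycle $C'$ of the type that appears satisfies
$$v_{C'}(z)\ge v_C(z)+\frac{\Delta(C)}{2N}.\tag{6}$$

Whenever a cycle of the type is created and no trial for the type is in progress, start a *trial* by fixing such a sequence. The trial succeeds if the algorithm follows the sequence, and it fails at the first deviation. Given the past, it succeeds with probability at least $q^{3h}$.

**The number of successful trials.** Let $C^1,\dots,C^\tau$ be the cycles that start successful trials, and write $v_i=v_{C^i}$ and $\Delta_i=\Delta(C^i)$. By Lemma 4(a), $v_i$ strictly increases with $i$ at every hub. Thus $\Delta_i>0$ for $i<\tau$, by (5).

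Put $S_i=\Delta_i+\dots+\Delta_{\tau-1}$. From (5) and (6),
$$\frac{S_i}{2N}\le\sum_{z\in Z}\bigl(v_\tau(z)-v_i(z)\bigr)\le N^2\Delta_i.$$
Hence $S_i\le2N^3\Delta_i$ and $S_{i+1}\le(1-1/(2N^3))S_i$. Let $g=\lceil2N^3\ln(8N^6)\rceil$. If $j=i+g<\tau$, then
$$\Delta_j\le S_j\le\frac{\Delta_i}{4N^3}.\tag{7}$$

At the hub supplied by (6), we have $v_i-v_j\le-\Delta_i/(2N)$. Apply (4) there with $W=C^i$ and $C=C^j$. Some segment $e$ of $C^i$ must satisfy
$$\rho_{C^j}(e)\le-\frac{\Delta_i}{2N^2}.$$
By (7), $\rho_{C^j}(e)+N\Delta_j<0$. Suppose that a cycle $C^l$ with $l\ge j$ contained $e$. Applying (4) to $C^l$ from the first state of $e$ would give $v_l<v_j$ there, a contradiction.

Thus every $g$ successful trials eliminate a new segment, and $\tau\le g(|E|+1)+1$. The expected number of trials is at most $q^{-3h}$ times this bound.

An iteration creates at most one cycle of the type, since all such cycles share their hubs. Each trial therefore accounts for at most $3h+1$ creations. Summing over the types gives
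$$\mathbb E[\text{number of created cycles}]\le(hM)^{O(1)}\,8^{N/h}(M/q)^{3h}.\tag{8}$$

**Iterations between creations.** A *round* lasts until every action has been non-improving for at least one of its policies. Its expected length is at most $M/q$. By monotonicity, $\Phi(s)$ at the end of a round is at least every $Q(s,a)$ at its start.

Suppose that $N$ consecutive rounds create no cycle, and let $\sigma$ be their last policy. The cycles of $\sigma$ were present throughout, so $\Phi=\Phi^\sigma$ on them. By induction, after $j$ rounds we have $\Phi=\Phi^\sigma$ at all states that reach a cycle within $j$ steps under $\sigma$. This covers every state after $N-1$ rounds. The last round then contains no switch, so the algorithm has terminated.

Given any history, the expected time to the next creation or to termination is therefore at most $NM/q$. Combining this with (8) and choosing $h=2+\lfloor\sqrt{N/\log(M/q)}\rfloor$ proves the theorem. ∎

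**Remark (Two mixtures).** Alternating Howard iterations with Random-Edge iterations is $2$-fair, so it is exponential by Theorem 2. Choosing between the same two iterations by a fair coin gives $q=1/(2M)$, so it is subexponential by Theorem 4.

## 5 Conclusion

On deterministic MDPs with two actions per state, the best impartial rule has worst-case complexity $\exp(N^{1/2+o(1)})$, and Random-Edge attains this bound. With polynomially many actions, the exponent for Random-Edge is $\sqrt{N\log N}$ up to a constant factor. Any polynomial rule must favor some improvable states over others. By Theorem 2, it must also sometimes leave one of them waiting for $\Omega((N/\log N)^{1/4})$ iterations.

Two gaps remain. With two actions per state, the exponents in our bounds for Random-Edge differ by a factor of $\sqrt{\log N}$. For the Mansour–Singh rule, we prove the lower bound but no subexponential upper bound.

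## References

- D. Avis and O. Friedmann (2017). An exponential lower bound for Cunningham's rule. *Mathematical Programming* 161.
- W. H. Cunningham (1979). Theoretical properties of the network simplex method. *Mathematics of Operations Research* 4.
- J. Fearnley (2010). Exponential lower bounds for policy iteration. *ICALP*.
- O. Friedmann (2011). *Exponential Lower Bounds for Solving Infinitary Payoff Games and Linear Programs*. PhD thesis, LMU Munich.
- O. Friedmann, T. D. Hansen and U. Zwick (2011). Subexponential lower bounds for randomized pivoting rules for the simplex algorithm. *STOC*.
- O. Friedmann, T. D. Hansen and U. Zwick (2014). Random-Facet and Random-Bland require subexponential time even for shortest paths. arXiv preprint.
- T. D. Hansen, M. Paterson and U. Zwick (2014). Improved upper bounds for Random-Edge and Random-Jump on abstract cubes. *SODA*.
- T. D. Hansen and U. Zwick (2016). Random-Edge is slower than Random-Facet on abstract cubes. *ICALP*.
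- R. A. Howard (1960). *Dynamic Programming and Markov Processes*. MIT Press.
- G. Kalai (1992). A subexponential randomized simplex algorithm. *STOC*.
- O. Madani (2002). On policy iteration as a Newton's method and polynomial policy iteration algorithms. *AAAI*.
- Y. Mansour and S. Singh (1999). On the complexity of policy iteration. *UAI*.
- J. Matoušek, M. Sharir and E. Welzl (1996). A subexponential bound for linear programming. *Algorithmica* 16.
- J. Matoušek and T. Szabó (2006). RANDOM EDGE can be exponential on abstract cubes. *Advances in Mathematics* 204.
- I. Post and Y. Ye (2015). The simplex method is strongly polynomial for deterministic Markov decision processes. *Mathematics of Operations Research* 40.
- M. L. Puterman (1994). *Markov Decision Processes*. Wiley.
- X. Qiao, J. Xu, X. Wang and T. Yao (2026). Strongly polynomial multi-switch policy iteration via cycle gating. arXiv:2612.19503.
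- J. D. Ullman and M. Yannakakis (1991). High-probability parallel transitive-closure algorithms. *SIAM Journal on Computing* 20.
- Y. Ye (2011). The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. *Mathematics of Operations Research* 36.
- H. Zhong and Y. Ye (2026). Policy iteration is not polynomial for deterministic Markov decision processes: The price of algorithmic anarchy. arXiv:2609.40147.

## Appendix A. Proof of Lemma 3

The *side arcs* of a timer, a track and a barrier are its fallback, reset and cut arcs, respectively. A chain is *cleared* if all its nodes select side arcs, *shut* if its head does, and *open* if all its nodes select forward arcs. A track $e$ is *held* if it is short or if $H(y_e)\le H(z_e)$.

**Persistence.** Suppose that a chain is cleared, and that afterwards the following conditions hold at each of its nodes.

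1. The side arc is better than every other arc, except possibly the forward arc.
2. The side arc is better than the forward arc whenever the next node of the chain selects its side arc.

By Lemma 2(a), a node can first leave its side arc only for its forward arc, and only after the next node has done so. The head therefore moves only at the end of a wave. By (T3), the chain stays shut for time $10w_{j-1}$ if it is a level-$j$ timer, and for time $10w_3$ otherwise.

Both conditions always hold for a timer, because fallback costs increase along it. They hold for a held track, because reset costs increase along it and are smaller than all set costs.

**Induction hypothesis.** Let $X$ be ring $n\bmod2$, let $Y$ be the other ring, and put $D=Kn-H$. We find times $t_n\le2(n-1)w_3$ at which the following hold.

- **(I1)** The cycles of the policy are $C_n$ and $C_{n-1}$.
- **(I2)** All timers of $Y$ are cleared.
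- **(I3)** Each track of $X$ outside $U_n$ was cleared at most $2w_3$ earlier. Each track of $Y$ outside $U_{n-1}$ was cleared at most $4w_3$ earlier. These tracks have been held from then until just before $t_n$.
- **(I4)** In $X$, we have $D(z_e)\le K$ for $e\notin U_n$, and $D(u)\le K+12L$ for every junction $u$.

The initial policy satisfies these conditions with $t_1=0$. Fix $n<T$. *Epoch $n$* lasts from $t_n$ until the next creation of a cycle. We measure time from $t_n$ and consider only times up to $2w_3$. Section A.5 shows that the epoch ends by then.

Statements about $D$ refer to times before the epoch ends. Statements about selected arcs also hold at its end, since those arcs are chosen under the preceding policy.

During the epoch, every policy is regular. By Lemmas 1 and 2, $D$ is nonnegative and nonincreasing, and it vanishes on $C_n$. The *price* of an arc is its cost plus $D$ at its endpoint. An arc of smaller price is better. A path from a ring node of $Y$ either reaches $C_{n-1}$ or uses an exit, so
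$$D(v)>6L\qquad\text{for every ring node $v$ of $Y$.}\tag{9}$$

### A.1 Preserve the new cycle and clear its timers

By (I2) and persistence, the level-$j$ timers of $Y$ are shut through time $10w_{j-1}$. Through time $10$, no path from ring $Y$ can therefore reach $X$. Hence
$$D(v)\ge K\qquad\text{for every ring node $v$ of $Y$, through time $10$.}\tag{10}$$

By time $1$, the bypasses give $D\le L$ at every junction of $X$. The targets of the timers of $X$ have $D>6L$ by (9). A forward arc in a timer leads either to its target or to a more expensive fallback.

From time $1$, the fallbacks in the cut, reset and close timers of $X$ have price at most $2L$, so they are uniquely best. These timers are cleared by time $2$, and then $D(z_e)\le L+1$. The same argument clears the set timers by time $3$. All timers of $X$ remain cleared for the rest of the epoch.

Let $e\notin U_n$ be a long track of $X$. The path from $y_e$ leads to $z_e$ or to the root of $Y$. The value of $D$ at that root is at least $D(z_e)$. This follows from (I4) and (10) through time $2$, and from (9) afterwards. So $e$ remains held. By (I3) and persistence,
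$$\text{every track of $X$ outside $U_n$ is shut throughout the epoch.}\tag{11}$$
By (P1), every unselected arc at a node of $C_n$ now has positive price. Thus $C_n$ survives the epoch. Any created cycle is a ring cycle by Lemma 1(b), and so must lie in $Y$.

A long track of $Y$ is held while its set timer is shut. Using (I3) again,
$$\text{every track of $Y$ outside $U_{n-1}$ is shut through time $10w_2$.}\tag{12}$$
Through that time, the only possible cycle in $Y$ is $C_{n-1}$. Once it is broken, every node has the gain of $C_n$, and Lemma 1(b) prevents it from being created again. The epoch therefore lasts beyond time $10w_2$.

### A.2 Cut the old ring

By (T2) and Lemma 2(b), the head of the cut timer of $Y$ has $D=0$ by time $w_1$. Every cut arc of $Y$ then has price $11L$. Through time $10w_1$, every other exit of $Y$ leads through shut timers back to ring $Y$. By (9), it has price greater than $12L$.

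We claim that the cut arc at $b_j$ is uniquely best during $[w_1,10w_1]$. Only a forward arc of price at most $11L$ could compete with it. The path after such an arc uses entry and forward arcs until it takes the cut arc at some $b_i$. Both alternatives then reach the head of the cut timer, at the same cost and with gain $\ell n/L$.

- Suppose the path does not visit the root of $Y$. Then $i>j$, and the padding makes the two walks equally long. The forward alternative has a bonus smaller by $i-j$.
- Suppose it visits the root. By (12) and (P1), it follows $C_{n-1}$. It is longer by $L$ arcs and collects an additional bonus $\ell(n-1)+j-i$. Its advantage is
$$\ell(n-1)+j-i-L\cdot\frac{\ell n}L=j-i-\ell<0.$$

This proves the claim, so the barrier of $Y$ is cleared at time $w_1+1$.

Its close arcs have price greater than $12L$ through time $10w_2$. The first comparison above gives the second persistence condition. The barrier is therefore shut during $[w_1+1,10w_2]$. The bypasses also give
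$$D(u)\le12L\qquad\text{for every junction $u$ of $Y$, from time $w_1+2$.}\tag{13}$$

### A.3 Reset the conflicting tracks

Let $e\notin U_{n+1}$ be a track of $Y$. By (P2), the node $o_e$ has an arc into $C_n$. Hence $D(o_e)=0$ by time $1$, and $D(z_e)=0$ by time $w_2+1$.

At a node $v$ of $e$, the reset arc then has price $8L+\lambda(v)$. A set arc costs more. While the barrier is shut, the path after the forward arc must leave the ring by a later reset arc, by a set arc, or by the cut arc at $b_1$. Each of these also costs more. The reset arc is uniquely best, so $e$ is cleared at time $w_2+2$.

Since $D(z_e)=0$, the track remains held. By persistence,
$$\text{every track of $Y$ outside $U_{n+1}$ is shut from time $w_2+2$ on.}\tag{14}$$
By (P1), the only cycle whose creation can end the epoch is $C_{n+1}$.

### A.4 Keep the permitted tracks available

Call a track $e$ *safe* if all its reset arcs have price greater than $D(u_e)$. The path from $z_e$ leads to $u_e$ or to $o_e$, and in the first case $e$ is safe. We show that the tracks of $Y$ in $U_{n+1}$ and the tracks of $X$ in $U_n$ are safe throughout the epoch.

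Let $e\in U_{n+1}$ lie in $Y$. By (P2) and (11), $D(o_e)\ge8L$. Its reset timer is shut through time $10w_1$. Afterwards, a reset arc leading through $o_e$ has price at least $16L$, which exceeds $D(u_e)$ by (13). So $e$ is safe. Together with (9), the bound on $D(o_e)$ also shows that
$$\text{every reset arc of such a track has price greater than $14L$.}\tag{15}$$

Let $e\in U_n$ lie in $X$. Its reset timer is cleared from time $2$. Before then, (P2), (10) and (12) give $D(o_e)\ge K+8L$. A reset arc leading through $o_e$ has price at least $K+16L$, which exceeds $D(u_e)$ by (I4). So $e$ is safe.

Consider a node of a safe short track whose later nodes all select forward arcs. Its own forward arc has price $D(u_e)$ and is uniquely best. Hence a safe short track stays open once it is open. By (T2), it opens within any interval of length $P$ in which it is safe.

Now let $e$ be a short track of $C_{n+1}$, and apply (P3).

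- If $n+1<P$, then $e$ was open initially and has been safe in every epoch so far.
- Otherwise $e$ is safe in the present epoch and was safe in the preceding $P-2$ epochs. These lasted at least $10w_2(P-2)\ge P$.

In both cases, $e$ is open throughout epoch $n$.

### A.5 Close the next cycle

Suppose that the epoch has not ended by time $w_3+6$. By time $w_3$, the heads of the set and close timers of $Y$ have $D=0$. We apply (T1) and Lemma 2 in six successive unit intervals. All nodes below lie in $Y$, and each arc shown to be uniquely best remains so.

1. By time $w_3+1$, we have $D(b_j)\le7L-\lambda(b_j)$ on the barrier and $D(v)\le10L-\lambda(v)$ on the long tracks.

2. These bounds decrease along each chain. By (15), the forward arc is uniquely best at every node but the last of the barrier and of each long track of $C_{n+1}$. These arcs are selected by time $w_3+2$. Moreover, $D(b_\ell)\le6L+1$, and the close arc at $b_\ell$ is the only exit of $Y$ this cheap. So $b_\ell$ selects it, and $D(b_1)=6L+1$.

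3. By time $w_3+3$, the bypasses give $D(u)\le7L+1-\lambda(u)$ at every junction.

4. At the last node of each long track of $C_{n+1}$, the forward arc is now cheaper than the set and reset arcs. With Section A.4, every track of $C_{n+1}$ is open by time $w_3+4$.

5. Let $e$ be the track of $C_{n+1}$ leaving a junction $u$. Its entry arc has price at most $7L+1-\lambda(u_e)$. The bypass has the larger price $7L+1-\lambda(u)$. By (14), all other entry arcs at $u$ have price at least $8L$. So $u$ selects the entry arc of $e$ by time $w_3+5$.

6. Only the forward arc at $b_\ell$ is now missing from $C_{n+1}$. Taking it and following the policy returns to $b_\ell$ after $L$ arcs, with reward $\ell(n+1)$. Its advantage over the selected close arc is $\ell(n+1)-\ell n>0$, and the cut arc is worse than the close arc. The forward arc is therefore selected by time $w_3+6$.

The last switch creates a cycle, a contradiction. Hence the epoch ends by time $w_3+6\le2w_3$. By Section A.3, it ends with the creation of $C_{n+1}$.

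Let $t_{n+1}$ be that moment. The cycles are then $C_n$ and $C_{n+1}$, which gives (I1). Section A.1 gives (I2). Sections A.1 and A.3 give (I3). Finally, Section A.3, inequality (13) and the monotonicity of $H$ give (I4). This completes the induction. ∎
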